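\documentclass[twocolumn,pre]{revtex4}

\usepackage{amsmath,amssymb}

\newcommand{\e}{\mathrm{e}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\half}{\tfrac12}
\newcommand{\Aut}{\mathop\mathrm{Aut}}
\newcommand{\cin}{c_\textrm{in}}
\newcommand{\cout}{c_\textrm{out}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\gP}{\mathsf{P}}
\newcommand{\gR}{\mathsf{R}}
\newcommand{\gE}{\mathsf{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Eclipsed communities in networks with unequal groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When the groups in a sparse network have different average degrees, the degree of a node carries information about its group. Here we ask when any algorithm can label more nodes correctly than the guess that puts them all in the largest group. For the assortative planted partition model with any fixed number of groups, of distinct sizes $\gamma_1>\dots>\gamma_q$, we prove that each group $a\ge2$ has a sharp threshold at $\cin-\cout=\ln(\gamma_{a-1}/\gamma_a)/(\gamma_{a-1}-\gamma_a)$, whatever the average degree. Below it the Bayes-optimal partition leaves the group empty. Above it two steps of belief propagation find a positive fraction of the group with arbitrarily high precision. The optimal overlap is constant up to the first threshold and has a kink there, whose slope we calculate. For block models with arbitrary connection matrices and 225 groups, we prove that no finite formula in exponentials and logarithms says when the guess can be beaten, and that for an explicit family of such models the question is undecidable.
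\end{abstract}

\maketitle

\section{Introduction}

A method for finding communities in a network should, at the least, do better than one that never looks at the network. For the stochastic block model~\cite{HLL83} with equal groups, this modest demand leads to the detectability transition, below which no algorithm can meet it~\cite{DKMZ11}. Zhang, Moore, and Newman~\cite{ZMN16} studied what happens when the groups are unequal. Degrees are then correlated with group membership, and belief propagation spreads this information along the edges. They concluded, from the cavity method and from simulations, that with few groups the transition is removed and the accuracy becomes a smooth function of the parameters.

Information about a node need not change our best guess about it, however. When the groups are unequal the best blind strategy is the \emph{majority guess}, which puts every node in the largest group. To beat it we must find nodes at which the evidence outweighs the prior. In this paper we ask when such nodes exist and, more generally, which groups appear at all in the best possible partition.

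One might expect that a large network always contains a few neighborhoods unusual enough to favor any given group. We show that this is false. In the assortative model of Ref.~\cite{ZMN16}, with any number of groups of distinct sizes, a group can be \emph{eclipsed}: the next larger group is at least as probable at essentially every node. As the structure strengthens, the groups emerge one at a time, at thresholds that we find exactly. The outcome can be stated in one sentence. \emph{Away from the thresholds, the optimal partition uses the group that has the most isolated nodes, all larger groups, and no others.} Each threshold is the same for local algorithms as for algorithms with unlimited time. At the first one the optimal accuracy has a kink, even for two groups.

It is natural to look for a similar formula when the matrix of connection probabilities is arbitrary. We prove that, with sufficiently many groups, there is none. The neighborhoods in a block model can simulate the runs of an automaton, and whether the majority guess can be beaten becomes undecidable.

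Section~\ref{sec:model} defines the model and Section~\ref{sec:earlier} reviews earlier results. In Section~\ref{sec:unequal} we locate the thresholds and analyze the transitions, and in Section~\ref{sec:general} we treat general block models. Section~\ref{sec:conc} concludes. Our arguments concern the exact posterior distribution and do not assume the cavity method.

\section{The model and its optimal partition}
\label{sec:model}

Each of $n$ nodes $i$ independently receives a label $s_i\in\{1,\dots,q\}$, equal to $a$ with probability $\gamma_a>0$. Given the labels, each pair $i,j$ is joined independently with probability $c_{s_is_j}/n$, where $C=(c_{ab})$ is symmetric and nonnegative. The parameters are known and stay fixed as $n\to\infty$. We write $G$ for the network and
\begin{equation}
c_a=\sum_b c_{ab}\gamma_b,\qquad w_a=\gamma_a\e^{-c_a}.
\end{equation}
Thus $c_a$ is the average degree in group~$a$, and $w_a$ is the limiting fraction of nodes that are isolated and in group~$a$.

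Let $\mu^i_a=\Pr[s_i=a\mid G]$. The \emph{optimal partition} gives each node the label maximizing $\mu^i_a$, with ties going to the smaller index. Its overlap, the expected fraction of correct labels, is
\begin{equation}
Q_n=\Ex\max_a\mu^i_a .
\end{equation}
No algorithm does better, and the majority guess achieves $\max_a\gamma_a$.

We say that group $a$ is \emph{eclipsed} by group $b$ if $\Ex(\mu^i_a-\mu^i_b)_+\to0$, where $x_+=\max(x,0)$. Any set of nodes chosen by looking at $G$ then contains, in expectation and up to $o(n)$, at least as many members of $b$ as of~$a$.

At the other extreme, group $a$ is \emph{visible} if for every $\eta>0$ there are a radius $t$ and a rooted tree $T$ with the following property. The nodes whose radius-$t$ neighborhood is $T$ make up a positive limiting fraction of the network, and in the limit at least a fraction $1-\eta$ of them belong to~$a$.

A visible group receives a positive fraction of the nodes in the optimal partition, with high probability. To see this, let $U$ be such a set of nodes for $\eta=\frac14$. The sum $\sum_{i\in U}(1-\mu^i_a)$ is the conditional expectation of the number of nodes of $U$ outside group~$a$. It is therefore at most $(\frac14+o(1))|U|$ with high probability, and $\mu^i_a>\half$ on at least a fraction $\half-o(1)$ of~$U$.

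\subsection{Inference from a neighborhood}

We use the standard local limit of the model~\cite{BJR07,Hofstad24}. The labeled neighborhood of a node, to any fixed radius, converges in distribution to that of the root of a branching process. The root has label $a$ with probability $\gamma_a$, and a node of label $a$ has independent $\mathrm{Poisson}(c_{ab}\gamma_b)$ numbers of children of each label~$b$. The empirical frequencies of labeled neighborhoods converge in probability to the same law.

Consider a finite rooted tree, some of whose leaves are marked \emph{open}, meaning that their other neighbors have not been examined. Define a vector $Z$ by setting $Z=\gamma$ at an open leaf and, if the root of $T$ is not open and has branches $T_1,\dots,T_d$,
\begin{equation}
Z_a(T)=w_a\prod_{l=1}^d\,[CZ(T_l)]_a .
\label{eq:Z}
\end{equation}
This is belief propagation started from the prior, without normalization. Suppose $T$ has depth at most $t$ and its open leaves are exactly its nodes at depth~$t$. The Poisson formula and induction on $t$ show that the limiting fraction of nodes with label $a$ and radius-$t$ neighborhood $T$ is
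\begin{equation}
Z_a(T)/|\Aut T|,
\label{eq:freq}
\end{equation}
where $\Aut T$ is the group of automorphisms fixing the root. For the star $S_d$ with $d$ open leaves, $Z_a(S_d)=w_ac_a^d$.

Products and powers of vectors will always be taken entry by entry, and $e_a$ denotes the $a$th unit vector. Any strict preference for a group can be amplified.

\begin{lemma}
\label{lem:amp}
If a finite product $F=\prod_l CZ(T_l)$ has a strict maximum at entry~$a$, then group $a$ is visible. If every $T_l$ is one of the stars $S_d$, radius $2$ suffices.
\end{lemma}

To prove this, attach $N$ copies of every $T_l$ to a new root. The resulting tree has $Z=wF^N$, whose normalization tends to $e_a$ as $N\to\infty$. If the $T_l$ are stars, Eq.~\eqref{eq:freq} applies with $t=2$. In general, take $t$ larger than the depth of the tree and repeatedly expand the open leaves of depth less than $t$ using $\gamma=\sum_dZ(S_d)/d!$. Since Eq.~\eqref{eq:Z} is linear in each branch, this writes $Z$ as a positive combination of vectors to which Eq.~\eqref{eq:freq} applies. If $Z$ has more than $1-\eta$ of its mass on $a$, so does one of these.

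\section{Earlier results on detectability}
\label{sec:earlier}

Sharp thresholds in sparse block models have mostly been sought when all groups have the same average degree. Decelle \textit{et al.}~\cite{DKMZ11} predicted the phase diagram in this case. The threshold has been proved for two equal groups~\cite{MNS15,MNS18,Mas14}, for symmetric disassortative models~\cite{CKPZ18}, and for three or four equal groups at large degree~\cite{MSS23}. Groups of different sizes are treated in Refs.~\cite{NN14,CLM16,RSZ19}, with the connection probabilities tuned to make the degrees equal.

When the degrees differ, the usual view has been that there is no undetectable phase~\cite{DKMZ11,ZMN16}. This is correct in the sense that the marginals differ from the prior, so that the marginal overlap $\Ex\mu^i_{s_i}$ of Ref.~\cite{ZMN16} exceeds its chance value. We will see that it is not correct for the overlap~$Q_n$. Mossel and Xu~\cite{MX16} analyzed belief propagation rigorously for two groups with informative degrees. They let the average degree diverge and the differences between the $c_{ab}$ grow like its square root, which places them beyond the thresholds found here.

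The closest work to ours is that of Li and Peel~\cite{LP26}, who ask when small groups can be separated from large ones and from each other. They obtain a sequence of thresholds for spectral clustering, of the form $\lambda_r^2=\lambda_1$ in terms of the eigenvalues of $(\gamma_ac_{ab})$, and they observe that belief propagation does better. Our thresholds apply to all algorithms and, unlike the spectral ones, do not depend on the average degree. They can be viewed as a Bayesian counterpart of the resolution limit of modularity~\cite{FB07}.

Our undecidability result rests on the undecidability of the emptiness problem for probabilistic automata~\cite{NH69,Rote24}. Kiefer~\cite{Kiefer18} used that problem to show that one cannot decide whether the total variation distance between two hidden Markov models exceeds a given value. In a network the new difficulties are that the observed structure carries no letters and no direction, and that it may branch arbitrarily.

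\section{Groups of unequal size}
\label{sec:unequal}

Throughout this section, as in Ref.~\cite{ZMN16}, $c_{aa}=\cin$ and $c_{ab}=\cout$ for $a\ne b$. We assume $q\ge2$, $\cin\ge0$, $\cout>0$, and $\gamma_1>\dots>\gamma_q$. With $\epsilon=\cin-\cout$ we have $c_a=\cout+\epsilon\gamma_a$. Put $\epsilon_1=0$ and
\begin{equation}
\epsilon_a=\frac{\ln\gamma_{a-1}-\ln\gamma_a}{\gamma_{a-1}-\gamma_a},
\qquad a=2,\dots,q.
\label{eq:threshold}
\end{equation}
By the mean value theorem,
\begin{equation}
1/\gamma_{a-1}<\epsilon_a<1/\gamma_a,
\label{eq:interlace}
\end{equation}
so the $\epsilon_a$ increase with~$a$. They are the points where consecutive $w_a$ cross, since
\begin{equation}
h:=\ln\frac{w_a}{w_{a-1}}=(\gamma_{a-1}-\gamma_a)(\epsilon-\epsilon_a).
\label{eq:h}
\end{equation}

\begin{theorem}
\label{thm:main}
Under these assumptions the following hold.

(i) If $a\ge2$ and $0\le\epsilon\le\epsilon_a$, group $a$ is eclipsed by group $a-1$. If moreover $\epsilon<\epsilon_a$, then with probability $1-\e^{-\Omega(n)}$ the optimal partition gives no node the label~$a$.

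(ii) If $\epsilon>\epsilon_a$, group $a$ is visible, and radius $2$ suffices.

(iii) If $\epsilon<0$, every group is visible.
\end{theorem}

Write $D_a=\Ex(\mu^i_a-\mu^i_{a-1})_+$. Since $\Ex\mu^i_1=\gamma_1$, we have
\begin{equation}
\gamma_1+D_2\le Q_n\le\gamma_1+\sum_{a\ge2}D_a .
\label{eq:QD}
\end{equation}
The theorem therefore shows that $Q_n\to\gamma_1$ exactly when $0\le\epsilon\le\epsilon_2$, and that $\liminf Q_n>\gamma_1$ otherwise.

As the sizes approach equality, every threshold in Eq.~\eqref{eq:threshold} tends to~$q$. For two groups with average degree $c>1$, a slight asymmetry thus moves the threshold for beating the blind guess from $2\sqrt c$ to about~$2$.

\subsection{Below the threshold}
\label{sec:below}

For $\epsilon\ge0$ we can generate $G$ as a union $G_0\cup H$. Here $G_0$ joins each pair with probability $\cout/n$, regardless of labels, and $H$ independently joins each pair with equal labels with probability $p=\epsilon/(n-\cout)$. We call the components of $H$ \emph{clusters}. This is the random-cluster coupling of the Potts model~\cite{ES88}, and percolation arguments of this kind are familiar from reconstruction on trees~\cite{EKPS00}.

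Let $k$ be the size of the cluster of node~$i$. Suppose we are told $G_0$, $H$, and all labels outside this cluster, $n_b$ of which equal~$b$. The only unknown is the common label of the cluster. Giving it the label $b$ costs a factor $\gamma_b^k$ from the prior and requires $kn_b$ possible edges of $H$ to be absent. Its conditional distribution is thus exactly
\begin{equation}
\nu_b\propto\bigl[\gamma_b(1-p)^{n_b}\bigr]^k,
\label{eq:nu}
\end{equation}
and $\mu^i_b=\Ex[\nu_b\mid G]$. In particular $\nu_{a-1}=\nu_a\e^{-kh_n}$, where
\begin{equation}
h_n=\ln(\gamma_a/\gamma_{a-1})+(n_a-n_{a-1})\ln(1-p).
\end{equation}
If $k\le\eta n$ and every group has size within $\eta n$ of its mean, then $h_n=h+O(\eta)+o(1)$. Hence, for fixed $m$ and uniformly over events $\cU$ determined by~$G$,
\begin{multline}
\Pr[\cU,\,s_i=a-1,\,k\le m]\\
=\Ex[\e^{-hk};\,\cU,\,s_i=a,\,k\le m]+o(1).
\label{eq:swap}
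\end{multline}

When $\epsilon\gamma_a<1$ the clusters in group $a$ are small. Choose $\eta$ with $\epsilon(\gamma_a+\eta)<1$. Except with exponentially small probability the group has at most $(\gamma_a+\eta)n$ nodes. Exploring a cluster with more than $m$ nodes then requires at least $m$ successes in $m(\gamma_a+\eta)n$ trials of probability~$p$. The Chernoff bound gives, for large $n$ and all~$m$,
\begin{equation}
\Pr[s_i=a,\,k>m]\le2\e^{-\kappa m}.
\label{eq:tail}
\end{equation}
The constant $\kappa>0$ is uniform for $\epsilon$ in a compact subset of $[0,1/\gamma_a)$, an interval that contains~$\epsilon_a$.

From now on let $\cU$ be the event $\mu^i_a\ge\mu^i_{a-1}$, so that $D_a=\Pr[\cU,s_i=a]-\Pr[\cU,s_i=a-1]$. Equations~\eqref{eq:swap} and~\eqref{eq:tail} give
\begin{multline}
D_a\le\Ex[1-\e^{-hk};\,\cU,\,s_i=a,\,k\le m]+2\e^{-\kappa m}\\
-\Pr[\cU,\,s_i=a-1,\,k>m]+o(1).
\label{eq:Dbound}
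\end{multline}
If $\epsilon\le\epsilon_a$ then $h\le0$ and the first term is not positive. Letting $n\to\infty$ and then $m\to\infty$ shows that $D_a\to0$.

If $h<0$, let $\mathcal B$ be the event $h_n>h/2$. By Eq.~\eqref{eq:tail} with $m=\lfloor\eta n\rfloor$ and the concentration of the group sizes, $\Pr[\mathcal B,s_i=a]=\e^{-\Omega(n)}$. Outside $\mathcal B$ we have $\nu_a\le\e^{h/2}\nu_{a-1}$, so
\begin{equation}
\mu^i_a\le\e^{h/2}\mu^i_{a-1}+\Pr[\mathcal B,\,s_i=a\mid G].
\end{equation}
If $a$ maximizes $\mu^i$, the last term must be at least $(1-\e^{h/2})/q$. Markov's inequality and a union bound over $i$ complete the proof of part~(i).

By Eq.~\eqref{eq:interlace}, group $a-1$ has a giant cluster at $\epsilon=\epsilon_a$ and group $a$ does not. The equation $w_{a-1}=w_a$ is the duality relation of Erd\H{o}s and R\'enyi~\cite{ER60}. At the threshold, group $a-1$ with its giant cluster removed looks just like group~$a$.

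\subsection{Above the threshold}

Let $\epsilon>\epsilon_a$ and write $x_b=\epsilon\gamma_b$. Degree alone cannot make a group $a\ge2$ visible, because its odds against group~1 are $w_ac_a^d/(w_1c_1^d)\le w_a/w_1$. We look instead for nodes whose many neighbors all have one of two consecutive degrees.

As a function of $b$, the factor $[CZ(S_d)]_b$ is proportional to $1+v_d(x_b)$, where
\begin{equation}
v_d(x)=\kappa_d\,x\,\e^{-x}(\cout+x)^d
\end{equation}
and $\kappa_d>0$ is a constant. Put $g_d=\ln(1+v_d)$. By Lemma~\ref{lem:amp} we need a combination of the $g_d$, with nonnegative integer coefficients, that is larger at $x_a$ than at every other~$x_b$. These are finitely many strict inequalities, so nonnegative real coefficients are enough.

The function $x\e^{-x}$ increases up to $x=1$ and decreases afterward. If $x_a\le1$, it follows that $w_a>w_b$ for all $b>a$. For $a\ge2$ we also have $w_a>w_{a-1}$, which forces $x_{a-1}>1$ and hence $w_a>w_b$ for all $b<a$. In this case $g_0$ will do.

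Suppose then that $x_a>1$. We have
\begin{equation}
(\ln v_d)'=\frac{d-\psi(x)}{\cout+x},\quad
\psi(x)=(\cout+x)\Bigl(1-\frac1x\Bigr),
\end{equation}
with $\psi(1)=0$ and $\psi'=1+\cout/x^2>1$. Thus $g_d$ increases where $\psi<d$ and decreases where $\psi>d$. Let $d=\lfloor\psi(x_a)\rfloor\ge0$. If $\psi(x_a)=d$ then $g_d$ will do. Otherwise $x_a$ lies in the interval $I$ on which $d<\psi<d+1$. With $\phi_d=v_d/(1+v_d)$, define on $I$ the positive function
\begin{equation}
\lambda(x)=\frac{g_{d+1}'}{-g_d'}
=\frac{\phi_{d+1}}{\phi_d}\,\frac{d+1-\psi}{\psi-d}.
\end{equation}
Since $(\ln\phi_d)'=(1-\phi_d)(\ln v_d)'$ and $x>1$ on $I$,
\begin{align}
(\ln\lambda)'&=\frac{(1-\phi_{d+1})(d+1-\psi)+(1-\phi_d)(\psi-d)}{\cout+x}
\nonumber\\
&\qquad-\frac{\psi'}{(d+1-\psi)(\psi-d)}\;<\;1-4\;<\;0.
\end{align}
The function $g_{d+1}+\lambda(x_a)g_d$ has derivative $(-g_d')\,[\lambda(x)-\lambda(x_a)]$ on~$I$, which is positive to the left of $x_a$ and negative to the right. Both terms increase to the left of $I$ and decrease to the right of it. So $x_a$ is the strict global maximum, which proves part~(ii).

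The nodes found in this way need not lie in small components. For $a\ge2$ there is a giant component, because $\epsilon\gamma_1>1$. We can attach any fixed number of extra copies of $S_1$ to the root before amplifying, and so make membership of the giant component as likely as we please.

For part~(iii), note that $\epsilon<0$ gives $0<c_1<\dots<c_q$. We use downward induction on~$a$. The vector $C\gamma\prod_{b>a}(Ce_b)^N$ has entries proportional to $c_b$ for $b\le a$ and to $c_b(\cin/\cout)^N$ for $b>a$. For large $N$ it has a strict maximum at~$a$. Now $\gamma$ is the vector of an open leaf, and by induction each $e_b$ with $b>a$ is a limit of normalized vectors $Z(T)$. The strict maximum survives a close enough approximation, and Lemma~\ref{lem:amp} applies.

\subsection{The transition}

We can also say how a group enters the optimal partition. Let $u$ be the smallest nonnegative solution of
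\begin{equation}
u_b=w_b\exp\,[Cu]_b .
\end{equation}
Then $u_b$ is the probability that the branching process has root label $b$ and is finite. Equivalently, it is the fraction of nodes that lie in group $b$ and outside the giant component~\cite{BJR07}.

\begin{theorem}
\label{thm:kink}
Fix the distinct sizes and $a\ge2$. Let $\cout>0$ depend continuously on $\epsilon$ near $\epsilon_a$, and evaluate $u$ at $\epsilon_a$. Take $n\to\infty$ and then $\epsilon\downarrow\epsilon_a$, where the first limit may be either an upper or a lower limit. The expected fraction of nodes labeled $a$ by the optimal partition tends to $\sum_bu_b>0$, and
\begin{equation}
\frac{D_a}{\epsilon-\epsilon_a}\to
\frac{(\gamma_{a-1}-\gamma_a)\,u_a}{1-\epsilon_au_a}.
\label{eq:slope}
\end{equation}
\end{theorem}

So the size of the inferred group jumps from zero. By Eq.~\eqref{eq:QD} and Theorem~\ref{thm:main}(i), $Q_n=\gamma_1+D_2+o(1)$ near~$\epsilon_2$. The slope of the optimal overlap therefore jumps from zero to the value in Eq.~\eqref{eq:slope} with $a=2$.

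For the proof we take $\epsilon_a<\epsilon<1/\gamma_a$, so that $w_a$ is strictly the largest of the~$w_b$. We use the local limit with the edges of $H$ marked, in which a node of label $b$ has $\mathrm{Poisson}(\epsilon\gamma_b)$ children along marked edges. This convergence holds along any sequence with $n\to\infty$ and $\epsilon\to\epsilon_a$, and hence in our double limit. Conditioned on the whole tree being finite, a node of label $a$ has $\mathrm{Poisson}(\epsilon_au_a)$ marked children. In the limiting tree, therefore,
\begin{equation}
\chi:=\Ex[k;\ \text{root label }a,\ \text{tree finite}]
=\frac{u_a}{1-\epsilon_au_a}.
\end{equation}
By Eq.~\eqref{eq:h}, the claim~\eqref{eq:slope} says that $D_a/h\to\chi$.

Let $\cS_m$ be the event that the component of $i$ in $G$ has at most $m$ nodes. On this event $k\le m$, so Eq.~\eqref{eq:swap} gives
\begin{equation}
D_a\ge\Ex[1-\e^{-hk};\,\cS_m,\,s_i=a]+o(1).
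\end{equation}
Dividing by $h$, taking the double limit, and letting $m\to\infty$ gives the lower bound~$\chi$. Also, on $\cS_m$, Eq.~\eqref{eq:nu} gives $\nu_b=w_b^k/\sum_{b'}w_{b'}^k+o(1)$ in probability. At fixed $\epsilon$ the entry $\nu_a$ thus exceeds the others by a fixed margin, and $i$ is labeled $a$ except with probability $o(1)$. This gives the lower bound $\sum_bu_b$ on the fraction labeled~$a$.

For the upper bounds we must show that the giant component contributes nothing at this order. Call a node \emph{anchored} if it has label $a-1$ and its cluster has at least $\sqrt n$ nodes, and let $\Pi_j=\Pr[j\text{ anchored}\mid G]$. We claim that for neighbors $i,j$ in~$G$,
\begin{equation}
\Pi_j\le(1+L^{d_i+1})\,\Pi_i,
\label{eq:energy}
\end{equation}
where $d_i$ is the degree of $i$ and the constant $L$ is uniform for large $n$ and $\epsilon$ near~$\epsilon_a$.

Indeed, if $j$ is anchored in $H$ but not in $H-i$, then $i$ is anchored. If $j$ is anchored in $H-i$, condition on $G$, on $H-i$, and on all labels but~$s_i$. The probability of $s_i=b$ is proportional to
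\begin{equation}
\gamma_b\prod_{l\in\partial i}c_{bs_l}
\prod_{l\notin\partial i,\,l\ne i}(1-c_{bs_l}/n),
\end{equation}
where $\partial i$ is the set of neighbors of~$i$. Given also $s_i=a-1$, the edge $ij$ lies in $H$ with probability $np/\cin\ge\epsilon/\cin$. All entries of $C$ are positive, so both events occur with probability at least $L^{-d_i-1}$, and then $i$ is anchored. This proves Eq.~\eqref{eq:energy}.

Let $\cA_r$ be the event that $G$ has a path of length at most $r$ from $i$ to an anchored node, with all degrees on the path at most~$r$. Iterating Eq.~\eqref{eq:energy} and summing over the boundedly many possible endpoints gives $\Pr[\cA_r\mid G]\le L_r\Pi_i$ for a constant~$L_r$. We insert this in Eq.~\eqref{eq:Dbound}, use $1-\e^{-hk}\le hk$, and let $m\to\infty$ after $n$, to find
\begin{equation}
0\le D_a\le h\,\Ex[k;\,\cU,\,s_i=a]-\frac{\Pr[\cU\cap\cA_r]}{L_r}+o(1).
\label{eq:upper}
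\end{equation}
The expectation is bounded, by Eq.~\eqref{eq:tail}. Hence $\Pr[\cU\cap\cA_r]\to0$ in the double limit, for each~$r$.

On group $a-1$ the graph $H$ is a supercritical Erd\H{o}s--R\'enyi graph. The limiting fraction of its nodes in clusters of size between $m$ and $\sqrt n$ vanishes as $m\to\infty$~\cite{ER60}. Anchored nodes therefore correspond, in the limiting tree, to nodes in infinite clusters of label $a-1$. Each node of the tree has probability bounded below of having a child that starts such a cluster. If the tree is infinite its generation sizes diverge, so it contains such a cluster almost surely. Thus the limit of $\Pr[\cA_r]$ tends to $1-\sum_bu_b$ as $r\to\infty$, while that of $\Pr[\cS_m]$ tends to $\sum_bu_b$ as $m\to\infty$. These events are disjoint for large $n$, so
\begin{equation}
\Pr[\cU\setminus\cS_m]\le\Pr[\cU\cap\cA_r]+1-\Pr[\cA_r]-\Pr[\cS_m].
\end{equation}
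It follows that $\Pr[\cU\setminus\cS_m]$ vanishes when we take the double limit and then $m\to\infty$.

Node $i$ can be labeled $a$ only on~$\cU$, which gives the upper bound $\sum_bu_b$. By Eq.~\eqref{eq:tail} and the Cauchy--Schwarz inequality, $\cU\setminus\cS_m$ also contributes negligibly to the expectation in Eq.~\eqref{eq:upper}. This gives the upper bound $\chi$ on $D_a/h$ and completes the proof.

As an example, take $\gamma=(0.65,0.35)$ and hold the average degree at~$3$, as in the two-group simulations of Ref.~\cite{ZMN16}. Then $\epsilon_2=2.063\ldots$ and $u_1=u_2\simeq0.031$. About $6\%$ of the nodes change label at the threshold, but the slope of the overlap jumps only from $0$ to about $0.010$. A kink this slight is easy to miss in a plot.

\section{General block models}
\label{sec:general}

We now allow any matrix $C$. Theorem~\ref{thm:main} suggests that there should still be some explicit condition for beating the majority guess. To see that there is not, it is enough to consider models in which all groups have equally many isolated nodes.

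Let $B$ be a symmetric nonnegative matrix with row sums at most $\frac13$. The map $y\mapsto\exp(By)$ is a contraction of $[0,\e]^q$ in the maximum norm, because $\e^{\e/3}<\e<3$. Let $y$ be its fixed point, put $Y=\sum_ay_a$, and define the \emph{model of $B$} by
\begin{equation}
\gamma_a=y_a/Y,\qquad c_{ab}=YB_{ab}.
\label{eq:modelB}
\end{equation}
These parameters can be computed from $B$ to any precision. They satisfy $c_a=[By]_a<1$ and $w_a=1/Y$.

\begin{theorem}
\label{thm:undec}
Let $q=225$.

(i) No algorithm can decide, given a rational matrix $B$ as above, whether $\lim Q_n>\max_a\gamma_a$ in the model of~$B$.

(ii) The set of parameters $(\gamma,C)$ with $\liminf Q_n>\max_a\gamma_a$ is not defined by any first-order formula over the reals built from real constants, arithmetic operations, inequalities, exponentials, and logarithms.
\end{theorem}

\subsection{From networks to trees}

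Since all $c_a<1$, the branching process of the model of $B$ is almost surely finite. Suppose the component of $i$ is a given tree $T$, with no open leaves, and reveal all labels outside it. The conditional weight of a labeling of $T$ has a factor $c_{ab}$ for each edge and, with high probability, a factor $w_a+o(1)$ for each node of label~$a$. So $\mu^i$ converges in probability to the normalization of $Z(T)$. Summing over finite rooted trees,
\begin{equation}
\lim Q_n=\sum_T\frac{\max_aZ_a(T)}{|\Aut T|},\quad
\gamma_a=\sum_T\frac{Z_a(T)}{|\Aut T|}.
\end{equation}
Here $Z(T)=z(T)/Y$, where
\begin{equation}
z(T)=\prod_lBz(T_l)
\label{eq:z}
\end{equation}
and $z$ is the all-ones vector $\mathbf1$ for a single node. In other words, $z_a(T)$ is the sum, over labelings of $T$ with root label $a$, of the product of the entries of $B$ along the edges.

Call a group $a$ \emph{dominant} if $z_a(T)=\max_bz_b(T)$ for every~$T$. We have shown that $\lim Q_n=\max_a\gamma_a$ if and only if some group is dominant. Dominance is unaffected by rescaling $B$, so we may ignore the bound on the row sums.

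\subsection{Encoding an automaton}

Consider two $18\times18$ matrices $M_1,M_2$ and two vectors $\xi,\zeta$. Call this instance \emph{positive} if
\begin{equation}
\xi^TM_{\sigma_1}\cdots M_{\sigma_t}\zeta>0
\label{eq:positive}
\end{equation}
for some word $\sigma_1\dots\sigma_t$ with $t\ge0$. Rote~\cite[Theorem~1(c)]{Rote24} proved that it is undecidable, given two rational stochastic $18\times18$ matrices and a rational probability vector~$\xi$, whether some product $W$ of the matrices has $\xi^TWe_1>\frac1{18}$. Taking $\zeta=e_1-\frac1{18}\mathbf1$ shows that positivity of rational instances is undecidable. (The convention about the empty word is immaterial, since the first letter can be absorbed into~$\xi$.)

An edge of a network can be crossed in either direction, so we first make transposed factors harmless. Using matrix norms, choose a positive integer $K$ such that $|\xi^TW\zeta|\le K^t$ for every product $W$ of $t\ge1$ factors from $M_1,M_2,M_1^T,M_2^T$. Set
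\begin{equation}
M'_\sigma=M_\sigma\oplus K\begin{pmatrix}1&1\\0&1\end{pmatrix},
\end{equation}
with $\xi'=\xi\oplus(0,-1)$ and $\zeta'=\zeta\oplus(1,0)$. In a product of $t$ of the $M'_\sigma$ and their transposes, the new block contributes zero if no factor is transposed, and at most $-K^t$ otherwise. So the instance is positive if and only if some such product $W'$ has $\xi'^TW'\zeta'>0$.

Next we make the matrices stochastic, by a variant of Turakainen's construction~\cite{Tur69}. With $\omega=(1,-1)^T$, let
\begin{gather}
A_\sigma=\tfrac1{40}\mathbf1\mathbf1^T+\eta\,M'_\sigma\otimes\omega\omega^T,\\
\pi=\tfrac1{40}\mathbf1+\eta\,\xi'\otimes\omega,\qquad
f=\half\mathbf1+\eta\,\zeta'\otimes\omega.
\end{gather}
These are indexed by a set $X$ of 40 states. Choose a rational $\eta>0$ so small that the $A_\sigma$ are doubly stochastic, $\pi$ is a probability vector with entries at most~$\half$, and $f$ has entries in $(0,1)$. If $W$ is a product of $t$ factors from $A_1,A_2,A_1^T,A_2^T$ and $W'$ is the corresponding primed product, then
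\begin{equation}
\pi^TWf=\half+2^{t+1}\eta^{t+2}\,\xi'^TW'\zeta'.
\end{equation}
The instance is thus positive if and only if $\pi^TWf>\half$ for some such~$W$.

We now list the groups. There are 215 \emph{core} groups, each with a level $\ell\in\{0,\dots,8\}$. Level~0 consists of a group~$\gP$, level~6 of a group~$\gE$, level~7 of two groups $+_0$ and~$-_0$, and level~8 of a group~$\gR$. Each level $j=1,\dots,5$ consists of 42 \emph{working} groups $(j,x)$, with $x\in X\cup\{\alpha,\beta\}$. There are also ten \emph{tail} groups $\pm_1,\dots,\pm_5$. The entries of $B$ are as follows, together with those implied by symmetry. All others are zero.
\begin{enumerate}
\item For each core group $a$, $B_{a\gP}=\ell(a)$ and $B_{a\gR}=8-\ell(a)$.
\item For $\sigma=1,2$, the block with rows at working level $j$ and columns at working level $j+\sigma$ (modulo~5) is $A_\sigma\oplus I$, where $I$ is the identity on $\{\alpha,\beta\}$.
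\item On each working level, with coordinates ordered as $(X,\alpha,\beta)$, the column of $\gE$ is $(f,0,1)$, that of $-_0$ is $(\pi,0,0)$, and that of $+_0$ is $(0,\half,\half)$.
\item For $0\le j\le4$, $B_{+_j,+_{j+1}}=B_{-_j,-_{j+1}}=1$.
\item All four entries among $+_5$ and $-_5$ equal $1062$.
\end{enumerate}
The vector of row sums $\rho=B\mathbf1$ equals $2125$ at $\pm_5$, $1062$ at~$\gR$, $658$ at~$\gP$, $113$ at~$\gE$, $14$ at~$\pm_0$, and $2$ at $\pm_1,\dots,\pm_4$. It is less than $14$ at the working groups.

The idea is that $-_0$ runs the automaton while $+_0$ supplies the constant~$\half$. Neighbors in $\gP$ and $\gR$ reveal the level of a node, which lets an unlabeled tree spell a word. The tails carry the comparison to $\pm_5$, the only candidates for dominance. We will show that a dominant group exists if and only if the instance is not positive.

\subsection{When no word is accepted}

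Suppose $\pi^TWf\le\half$ for every~$W$. We first prove, by induction on the size of $T$, that
\begin{equation}
z_{+_j}(T)\ge z_{-_j}(T),\qquad j=0,\dots,5.
\label{eq:order}
\end{equation}
By Eq.~\eqref{eq:z} it suffices to compare $[Bz(T')]_{\pm_j}$ for each branch~$T'$. For $j\ge1$ the comparison follows directly from the induction hypothesis. For $j=0$, the terms in which the root of $T'$ has label $\gP$ or $\gR$ are equal, and those in which it has label $\pm_1$ are correctly ordered.

In the remaining terms the root of $T'$ has a working label. Let $T^\circ$ be the largest subtree of $T'$ that contains its root and has only working labels. The \emph{exits} are the children of nodes of $T^\circ$ that lie outside it, and they have level 0, 6, 7, or~8. Fix $T^\circ$ and the levels of its nodes and exits. We may assume that adjacent nodes of $T^\circ$ have different levels, since otherwise both contributions vanish.

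Starting from $-_0$, all states in $T^\circ$ lie in $X$ and all level-7 exits are~$-_0$. Starting from $+_0$, the states are all $\alpha$ or all $\beta$, and all level-7 exits are~$+_0$. The subtrees rooted at exits of levels 0, 6, and 8 give the same factors in the two cases, as do the edges to exits of levels 0 and~8. By induction, the subtrees rooted at level-7 exits give factors at least as large for $+_0$ as for~$-_0$.

This leaves the edge into $T^\circ$, the edges within it, the $m$ edges to level~6, and the $r$ edges to level~7. For $+_0$ their total weight is $2^{-r}$ if $m=0$ and $2^{-r-1}$ if $m\ge1$. For $-_0$ it is an expectation over a Markov chain on $T^\circ$, with initial law $\pi$ and transition matrices among the $A_\sigma$ and $A_\sigma^T$. The quantity averaged is a product of $r$ entries of $\pi$ and $m$ entries of~$f$, so the weight is at most $2^{-r}$. If $m\ge1$ we keep one factor of $f$ and obtain the bound $2^{-r}\pi^TWf\le2^{-r-1}$, where $W$ is the product along the path to that factor. This proves Eq.~\eqref{eq:order}.

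A second induction shows that $+_5$ is dominant. If it maximizes $z(T')$ for each branch, then for $a\ne\pm_5$,
\begin{equation}
[Bz(T')]_a\le1062\,z_{+_5}(T')\le[Bz(T')]_{+_5},
\end{equation}
and the case $a=-_5$ is covered by Eq.~\eqref{eq:order}.

\subsection{When some word is accepted}

Suppose now that $\pi^TWf>\half$ for some~$W$. The tree with one edge has $z=\rho$, so no group other than $\pm_5$ is dominant. We will build trees that rule out these two.

Let $V_j$ consist of the core together with $\pm_1,\dots,\pm_j$. Call a vector \emph{attainable on $V_j$} if it is a limit of positive multiples of restrictions $z(T)|_{V_j}$. Attainable vectors are closed under limits and, by merging roots, under products. Taking high powers, we see that if a nonzero vector is attainable then so is the indicator of the set where it is largest. Finally, if $z$ is attainable on $V_{j+1}$ then $Bz$ is attainable on~$V_j$, by adding a new root.

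On $V_4$ the vector $\rho$ is largest only at~$\gR$, so $e_\gR$ is attainable there. Hence $Be_\gR$ is attainable on~$V_3$. It equals $8-\ell$ on the core and zero on the tails, so $e_\gP$ is attainable on~$V_3$. Hence $Be_\gP$, which equals $\ell$ on the core and zero on the tails, is attainable on~$V_2$. For $1\le j\le7$ the product $\ell^j(8-\ell)^{8-j}$ is largest exactly at $\ell=j$. So the indicator $\mathbf1_j$ of level $j$ is attainable on~$V_2$, and therefore on~$V_1$.

It follows that the operation
\begin{equation}
z\mapsto\mathbf1_j\,(Bz)
\label{eq:mask}
\end{equation}
preserves attainability on~$V_1$. Indeed, for each fixed $T$ the vector $\mathbf1_j\,(Bz(T))$ is a product of vectors attainable on~$V_1$. It depends linearly on $z(T)|_{V_1}$ alone, so we may pass to the limit.

Apply this operation to $e_\gE=\mathbf1_6$ to obtain the vector $(f,0,1)$ on a working level. Moving to the four other working levels multiplies the $X$ part by $A_1$, $A_2$, $A_1^T$, or $A_2^T$, so we can go on to obtain $(Wf,0,1)$. A last step to level~7 gives $\pi^TWf$ at $-_0$ and $\half$ at~$+_0$. Some tree therefore has $z_{-_0}>z_{+_0}$.

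The vector $(f,0,1)$ is largest only at $\beta$, so $(0,0,1)$ is attainable too. A step to level~7 gives $0$ at $-_0$ and $\half$ at~$+_0$. Some other tree therefore has $z_{+_0}>z_{-_0}$.

It remains to move these inequalities along the tails. Given $T$, attach $N$ leaves to its root and hang the result from a new root by a path of five edges. The new tree has vector $z'=B^5\bigl(z(T)\rho^N\bigr)$. Let $\delta_j=e_{-_j}-e_{+_j}$. We have $B\delta_5=\delta_4$ and $B\delta_j=\delta_{j-1}+\delta_{j+1}$ for $1\le j\le4$, whence $B^5\delta_5=\delta_0+4\delta_2+5\delta_4$. Since $B$ is symmetric,
\begin{equation}
z'_{-_5}-z'_{+_5}=14^N\bigl[z_{-_0}(T)-z_{+_0}(T)\bigr]+O(2^N).
\end{equation}
Both signs occur, so neither $+_5$ nor $-_5$ is dominant.

Thus the majority guess can be beaten in the model of $B/6375$ if and only if the instance is positive. This matrix has row sums at most $\frac13$ and is computable from a rational instance, which proves Theorem~\ref{thm:undec}(i).

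\subsection{Absence of a closed form}

The equivalence just proved holds for real instances as well. For $0<\tau<1$ take $M_1=M_2=\mathrm{diag}(1,\half,\frac14)$, $\zeta=(1,1,1)$, and $\xi=(-2\tau^2,3\tau,-1)$, all padded with zeros. The left side of Eq.~\eqref{eq:positive} becomes
\begin{equation}
-(2^{-t}-\tau)(2^{-t}-2\tau),
\end{equation}
so the instance is positive exactly when $\tau$ is not a power of~$\half$. We can use the same $K$ and $\eta$ for every~$\tau$. The entries of $B$ are then polynomials in~$\tau$, and Eq.~\eqref{eq:modelB} determines $(\gamma,C)$ from $\tau$ by a first-order formula with exponentials.

A formula of the kind described in Theorem~\ref{thm:undec}(ii) would therefore define the set $\{\half,\frac14,\frac18,\dots\}$. By Wilkie's theorem~\cite{Wilkie96}, every subset of the line definable with real constants in the real exponential field is a finite union of points and intervals. This contradiction proves part~(ii).

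\section{Conclusions}
\label{sec:conc}

We have asked when the information in a sparse network is strong enough to overturn the prior. In the assortative planted partition model with distinct group sizes, each group after the first has a sharp threshold, the reciprocal of the logarithmic mean of its size and the next larger one. At that point it passes from being eclipsed for every algorithm to being visible from neighborhoods of radius two. In the disassortative model every group is visible. The visible part of a group may be very small, so these results are compatible with a hard phase in which local algorithms fall well short of the optimal overlap~\cite{ZMN16}.

For general block models the same question has no closed-form answer and no algorithmic one, already for networks without a giant component. We have not tried to minimize the number of groups needed. Our undecidable family is specified by a rational matrix $B$, and we do not know whether the problem remains undecidable when $\gamma$ and $C$ are themselves rational. It would also be interesting to know whether the marginal overlap or the free energy is singular at the thresholds~$\epsilon_a$.

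\end{document}
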